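# Recursion in Time and Recursion in Space: When Graph State Space Models Match Recursive Temporal GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over words, full input-dependent gate matrices give state space models the power of finite-state recurrent networks. We ask whether the same gates close the gap over temporal graphs. There, a recursive temporal graph neural network (recTGNN) passes messages inside its recurrence, whereas a graph state space model (GSSM) does so only between recurrences. Our main result is that, on graphs with at most $N$ nodes, every finite-state recTGNN is simulated exactly by a GSSM with Boolean states and at most $6N^2$ layers. The nodes need no identifiers, the edges may change arbitrarily, and time is unbounded. With identifiers, $N$ layers are sufficient and necessary. A dichotomy follows: over a subgraph-closed class of underlying graphs, recursion through spatial operators can be eliminated from $\mu\mathrm{TL}_f\times\mathrm K^{\#}$ if and only if the connected graphs in the class have bounded size.

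**Keywords**

state space models, temporal graph neural networks, expressive power, asynchronous automata, anonymous networks

## 1. Introduction

Over words, the limitations of state space models (SSMs) stem from their gates. The common variants lie in $\mathrm{TC}^0$, but one layer with a full input-dependent gate matrix simulates any finite automaton [2]. Alsmann, Noori and Lange [1] extend this comparison to graph SSMs (GSSMs) [3] and recursive temporal graph neural networks (recTGNNs) [4]. They show that the former express $\mathrm{pLTL}_f\times\mathrm K^{\#}$ and the latter $\mu\mathrm{TL}_f\times\mathrm K^{\#}$, and they argue that this is the gap already known from words. Their thesis suggests a question: *if GSSMs receive the gates that close the gap over words, is any gap left?*

One would expect so. In a recTGNN, nodes can react to each other's reactions indefinitely, while in a GSSM every reaction moves information up one layer. We show that this feedback is nevertheless dispensable when the number of nodes is bounded. The number of layers needed depends neither on the length of the input nor on the simulated network. We also show that a bound on the size of connected components is the only subgraph-closed restriction with this effect.

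Gao and Ribeiro [5] separate temporal from spatial processing by unrolling, so their depth grows with the length of the input. The closest results come from concurrency theory. Adsul et al. decomposed regular trace languages into cascades of single-process automata, first for acyclic architectures [6] and then in general [7]. Apart from its optimal depth, our result for nodes with identifiers is essentially their theorem. Their processes, however, have identities, and the nodes of a temporal graph do not. A node with finite memory may receive the answer to a message that was sent by an indistinguishable twin. Finite-state algorithms for anonymous dynamic networks are known [8], but they use feedback, have fixed inputs and assume regular connectivity. To our knowledge, ours is the first cascade decomposition without identities. Its core is a cascade that remains consistent when several nodes play the same process (Theorem 1).

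## 2. Models

**Temporal graphs.** A *temporal graph* is a sequence $G_1\cdots G_n$ of undirected graphs $G_t=(V,E_t,c_t)$, where $c_t$ assigns Boolean colour vectors of a fixed dimension. Its *footprint* is $(V,\bigcup_t E_t)$. It is *$N$-bounded* if every connected component of the footprint has at most $N$ nodes. An *event* at time $t$ is a connected component of $G_t$, possibly a single node.

**Networks.** Message-passing networks (MPNNs) use sum aggregation and feed-forward ReLU networks (FNNs). A *recTGNN* with MPNN $M$ computes $z_v(0)=0$ and
$$z_v(t)=M\big(V,E_t,[u\mapsto(c_t(u),z_u(t-1))],v\big).$$
A *GSSM layer* maps inputs $x_v(t)$ to outputs $y_v(t)$ by
$$m_v(t)=M(V,E_t,[u\mapsto x_u(t)],v),$$
$$h_v(t)=A(m_v(t))\,h_v(t-1)+Bm_v(t),\qquad y_v(t)=\phi(h_v(t),m_v(t)).$$
Here $h_v(0)$ is a constant, and $A$ and $\phi$ are FNNs. This is the layer of [1], except that the input-dependent gate $A$ may be a full matrix. A GSSM is a stack of layers, the first of which reads the colours. Both models classify nodes by a final FNN.

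A network is *finite-state* on a class of inputs if its states $z_v(t)$, respectively $h_v(t)$, take finitely many values. A GSSM is *Boolean* if all entries of $m$, $A(m)$, $h$ and $y$ are $0$ or $1$.

The *type* of a node consists of its input and the multiset of its neighbours' inputs. Its *observation* consists of its type and the set of types in its event.

**Lemma 1 (Layers).** *Suppose inputs, states and outputs range over finite sets, and each node's new state and output are functions of its old state and its observation. On $N$-bounded temporal graphs, this is computed by one Boolean GSSM layer.*

*Proof.* FNNs realise every function on a finite set, so we may use one-hot codes throughout. One round of message passing computes the types, and $N-1$ rounds of taking unions compute the observation $m$. Let $h$ encode the pair of state and output, let $A(m)$ be the $0/1$ matrix of the update, and let $B=0$. □

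A layer can pass on its input, its old state and its new state. We assume that every layer does so.

## 3. Logics

The logic $\mu\mathrm{TL}_f\times\mathrm K^{\#}$ of [1] has the syntax
$$\varphi::=c\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathtt Y\varphi\mid\hat{\mathtt Y}\varphi\mid\mathtt{rec}X.\varphi\mid\Diamond\varphi\mid\textstyle\sum_j a_j\mathbf 1_{\varphi_j}+\sum_k b_k\#\psi_k\le d .$$
The operators $\mathtt Y$ and $\hat{\mathtt Y}$ refer to the previous time step and yield false and true, respectively, at time 1. The last two constructs are *spatial*: they inspect and count the current neighbours. All formulas are *guarded*, so a $\mathtt Y$ or $\hat{\mathtt Y}$ separates each variable from its binder, and fixpoints are unique.

We call a formula *local* if its spatial subformulas have no free variables. Its recursions therefore stay at one node. All of $\mathrm{pLTL}_f\times\mathrm K^{\#}$ is local. Two formulas that are not local are
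$$\varphi_1=\mathtt{rec}X.(c\vee\mathtt YX\vee\Diamond\mathtt YX),\qquad \varphi_2=\mathtt{rec}X.(c\vee\mathtt YX\vee\Diamond\Diamond\mathtt YX).$$

**Lemma 2 (Translations).**

*(a) Every formula is recognised by a finite-state recTGNN.*

*(b) Every local formula is recognised by a Boolean GSSM.*

*(c) On $N$-bounded temporal graphs, every Boolean GSSM is equivalent to a local formula.*

*Proof.* Part (a) is [1, Theorem 2], whose network stores truth values of subformulas.

For (b), use induction on the nesting of spatial operators. Once their arguments are available, an MPNN evaluates the outermost spatial subformulas. With these as letters, the formula is a guarded formula over words. It is evaluated by a finite automaton, whose transition matrices serve as gates.

For (c), suppose that each input value of a layer is defined by a closed local formula. Degrees are bounded, so nested counting formulas give a closed local formula $\psi_m$ for each MPNN output $m$. If $\delta$ is the state update and $s_0$ the initial state, then the states are defined by
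$$X_s=\bigvee_{\delta(s',m)=s}(\psi_m\wedge\mathtt YX_{s'})\ \vee\bigvee_{\delta(s_0,m)=s}(\psi_m\wedge\hat{\mathtt Y}\bot).$$
The Bekić Lemma [9] turns this system into local formulas. The outputs are Boolean combinations of these and the $\psi_m$. □

## 4. Expressiveness over Distributed Words

### 4.1. Asynchronous Automata and Shared Runs

Let $P$ be a finite set of *processes*. Let $\Sigma$ be a finite alphabet in which each letter $a$ has a nonempty *location* $\mathrm{loc}(a)\subseteq P$. An *asynchronous automaton* $\mathcal Z$ has a finite state set and an initial state for each process. For each letter $a$ it has a map $\delta_a$ that reads and updates the states of the processes in $\mathrm{loc}(a)$.

We write $\mathcal Z(w)$ for the global state after the word $w$, and $\mathcal Z_R(w)$ for its restriction to $R\subseteq P$. Tuples of the form $\mathcal Z_R(w)$ are *reachable*. We write $w\sim w'$ if the words differ by swaps of adjacent letters with disjoint locations.

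A position of $w$ is *known to $R$* if it starts an increasing sequence of positions in which consecutive locations intersect and the last location meets $R$. Let $\partial_Rw$ be the subword of positions known to $R$, and let $\rho_Rw$ be the remaining subword. Then
$$w\sim(\partial_Rw)(\rho_Rw),\qquad \mathcal Z_R(w)=\mathcal Z_R(\partial_Rw),\qquad \partial_{R\cup\{p\}}w\sim(\partial_pw)(\partial_R\rho_pw).$$

We use Zielonka's theorem in the following form.

**Proposition 1 ([10, 11]).** *Let $f$ be a $\sim$-invariant function from $\Sigma^*$ to a finite set, with regular preimages. There is an asynchronous automaton $\mathcal B$ such that $\mathcal B_R(w)$ determines $f(\partial_Rw)$ for every $R\subseteq P$.*

Indeed, Zielonka [10] provides an automaton whose global state determines $f$. The gossip automaton of Mukund and Sohoni [11] tells the participants of a letter which of them has the latest information about each process. Every process $q$ can thus maintain the global state after $\partial_qw$. Adding an unused letter with location $R$ lets any set $R$ combine these states.

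**Shared runs.** Let $V$ be a finite set of nodes with a surjective *naming* $\nu:V\to P$. In a *shared run*, every node starts in the initial state of its name. A step consists of a letter $a$ and a set $U\subseteq V$ with $\nu(U)=\mathrm{loc}(a)$, such that equally named nodes of $U$ have equal states. These states form a tuple $s$ over $\mathrm{loc}(a)$, and the nodes of $U$ move according to $\delta_a(s)$.

The run *ends in the global state $s$* if finally every node $v$ is in state $s_{\nu(v)}$. A shared run need not end in a global state. Even if it does, that state need not be reachable, because nodes can exchange partners along the way.

**Cascades.** A *cascade of depth $d$* is an asynchronous automaton whose local states have $d$ components, called *levels*. The new level $\ell$ of a process may depend only on the letter $a$, on its own old level $\ell$, and on the old levels below $\ell$ of the processes in $\mathrm{loc}(a)$. A *checked cascade* also designates certain pairs $(a,s)$ of a letter and a tuple over $\mathrm{loc}(a)$ as *admissible*. A shared run is admissible if all its steps are.

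We want a checked cascade for $\mathcal Z$ whose checks cannot fail once equally named nodes are back in equal states. We build it by removing one process at a time.

### 4.2. Removing a Process

Fix $\mathcal Z$ with $|P|\ge2$ and a process $p$, and put $P'=P\setminus\{p\}$. Let $\Delta(u)$ be the transformation that a word $u$ induces on the global states of $\mathcal Z$. The processes in $P'$ will compute such transformations without knowing the actual states. Process $p$ will apply them and distribute the results.

**Tables.** We first describe the distribution. It uses a tree, as do the constructions for acyclic architectures [6]. Let $\Pi$ be the set of repetition-free sequences over $P'$, ordered by prefix. Let $\Pi_\pi$ be the subtree rooted at $\pi$. The root $\varepsilon$ is *owned* by $p$, and every other sequence is owned by its last entry.

The owner of $\pi$ stores a table $T_\pi$ that maps $\Pi_\pi$ to *messages*, which are specified below. If $\pi\neq\varepsilon$, it also stores an address map $\alpha_\pi:\Pi_\pi\to\Pi_\pi$. At the start, all entries hold one initial message and all address maps are identities.

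On a letter $a$, process $p$ first issues a new message into $T_\varepsilon(\varepsilon)$, provided that $p\in\mathrm{loc}(a)$. Then we consider, by increasing length, each $\pi\ne\varepsilon$ such that $\mathrm{loc}(a)$ contains the owners of $\pi$ and of its parent $\eta$. Define $\beta:\Pi_\eta\to\Pi_\eta$ by $\beta(\pi)=\eta$, by $\beta=\alpha_\pi$ on $\Pi_\pi\setminus\{\pi\}$, and as the identity elsewhere. The *transfer to $\pi$* performs
$$T_\eta:=T_\eta\circ\beta,\qquad \alpha_\eta:=\alpha_\eta\circ\beta\ \ (\text{if }\eta\ne\varepsilon),\qquad T_\pi(\pi):=T_\eta(\eta),\qquad\alpha_\pi:=\mathrm{id}.$$
In an ordinary run, every $\pi$ with parent $\eta$ always satisfies
$$T_\pi=T_\eta\circ\alpha_\pi.\tag{1}$$
A transfer to $\pi$ preserves (1) by the definition of $\beta$. A transfer to a child of $\pi$ composes $T_\pi$ and $\alpha_\pi$ with the same map. No other operation changes $T_\pi$, $\alpha_\pi$ or the restriction of $T_\eta$ to $\Pi_\pi$.

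The address maps do not depend on the messages. On their own, they form an asynchronous automaton over $P'$.

**Ports.** For each $q\in P'$ introduce a new process $\hat q$, its *port*, and let $H$ be the set of ports. The *split alphabet* omits the letters with location $\{p\}$. It replaces every other location $R\cup\{p\}$, where $R\subseteq P'$, by $R\cup\{\hat q:q\in R\}$. An automaton over the split alphabet becomes an automaton over $P'$ if $q$ stores the state of $\hat q$. We let it ignore the omitted letters.

A sequence witnessing that a position is known to $p$ can be cut at its first letter involving $p$. Hence, apart from omitted letters, the positions known to $p$ are exactly those known to $H$ in the split alphabet. In particular $\rho_pw=\rho_Hw$.

The function $w\mapsto\Delta(\rho_Hw)$ is invariant under swaps in the split alphabet. It has regular preimages, since a finite automaton computes it from right to left. Apply Proposition 1 to it, and let $\mathcal B$ be the product of the resulting automaton with the address maps. Since $\rho_H\partial_{H\cup R}w=\partial_R\rho_Hw$,
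$$\mathcal B_H(w)\text{ and }\mathcal B_R(w)\text{ determine }\Delta(\partial_R\rho_pw)\qquad(R\subseteq P').\tag{2}$$
Apply Proposition 1 again, to $w\mapsto\mathcal B(w)$, and let $\mathcal B'$ be the product of the result with $\mathcal B$. Then some function $g$ satisfies
$$g(\mathcal B'_H(w))=\mathcal B(\partial_pw).\tag{3}$$
All functions obtained in this way are extended arbitrarily to unreachable arguments.

**Two automata over $P$.** The automaton $\mathcal F$ runs $\mathcal B'$ on $P'$. Process $p$ keeps a copy of each port state and overwrites it whenever that port is updated. Thus $\mathcal F_p(w)=\mathcal B'_H(w)$.

The automaton $\mathcal E$ runs $\mathcal B$ and the tables. Here $p$ keeps a copy $\sigma$ of the port states of $\mathcal B$. It also keeps a global state $\gamma$ of $\mathcal Z$, at first the initial one. On a letter $a$ with location $R\cup\{p\}$, it applies to $\gamma$ the transformation given by (2), followed by $\Delta(a)$. By induction, $\gamma=\mathcal Z(\partial_pw)$ after every word $w$.

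The message issued by $p$ is $(\lambda,\Lambda,\sigma,\gamma)$, with the updated $\sigma$ and $\gamma$. The first two components form a bounded time-stamp, cf. [12]. The set $\Lambda$ contains the labels of the messages in $T_\varepsilon$ just before the issue. The *label* $\lambda$ is the least one that occurs in neither of the first two components of any of these messages. A pool of $|\Pi|(|\Pi|+1)+1$ labels suffices. The initial message has $\Lambda=\emptyset$ and the initial $\sigma$ and $\gamma$.

Note that the update of $p$ in $\mathcal E$ reads only the letter, the state of $p$ and the $\mathcal B$-states of the other participants. It does not read their tables.

**Lemma 3 (Decoding).** *There are maps $\mathrm{dec}_q$, for $q\in P$, with $\mathrm{dec}_q(\mathcal E_q(w))=\mathcal Z_q(w)$ for all $w$.*

*Proof.* For $q=p$, take the $p$-component of $\gamma$. Now let $q\ne p$, and regard messages issued at different positions as different.

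By (1), every stored message occurs in $T_\varepsilon$. A message enters $T_\varepsilon$ only when it is issued. So if $m$ and $m'$ are both stored and $m$ is older, then $m$ was in $T_\varepsilon$ when $m'$ was issued. This gives $\lambda(m)\in\Lambda(m')$ and $\lambda(m')\notin\Lambda(m)$. Hence $q$ can select the newest of the entries $T_\pi(\pi)$ that it owns.

Such an entry is only ever copied from the corresponding entry of the parent. Its position of issue therefore never decreases and is known to its owner. Let $h$ be the last position that involves $p$ and is known to $q$. By removing loops from a witnessing sequence, we find distinct processes $p=q_0,q_1,\dots,q_r=q$ and positions $h\le j_1\le\dots\le j_r$ such that position $j_i$ involves $q_{i-1}$ and $q_i$. The entry for $\pi=q_1\cdots q_r$ is then at least as recent as $h$. So $q$ selects the message issued at $h$, or the initial message if there is no such $h$.

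Put $w'=\partial_qw$. The selected message contains $\sigma=\mathcal B_H(w')$ and $\gamma=\mathcal Z(\partial_pw')$. Moreover, $q$ holds $\mathcal B_q(w')$, and $\partial_q\rho_pw'=\rho_pw'$. By (2), it can compute $\Delta(\rho_pw')(\gamma)=\mathcal Z(w')$, whose $q$-component is $\mathcal Z_q(w)$. □

**Lemma 4 (Gluing).** *Consider a shared run of $\mathcal E\times\mathcal F$ such that, at every step, the tuple of $\mathcal E$-states and the tuple of $\mathcal F$-states are each reachable. Suppose that it ends in a global state whose $\mathcal B'$-part is reachable. Then the $\mathcal E$-part and the $\mathcal F$-part of that state are each reachable.*

*Proof.* Let the final $\mathcal B'$-part be $\mathcal B'(w_1)$.

*The ports agree.* For $q\in P'$, consider the last step involving both names $p$ and $q$, and choose a participant of each name. After this step, the first holds a correct copy of the port of the second. Neither value changes later. If there is no such step, both values are still initial. Equally named nodes end in equal states, so the final $\mathcal F$-part is $\mathcal F(w_1)$.

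*The tables agree.* For $\pi$ with parent $\eta$, consider the last step involving the names of both owners. The tuple of $\mathcal E$-states after this step is reachable, so (1) holds between two of its participants. If there is no such step, use the initial states. No transfer to $\pi$ occurs later. Thus the owner of $\eta$ keeps its entries on $\Pi_\pi$, and the owner of $\pi$ only composes $T_\pi$ and $\alpha_\pi$ with common maps. Hence (1) holds in the final global state.

*One history of $p$ is realisable.* Fix a node $v$ named $p$. We claim that whenever $v$ has $\mathcal E$-state $e$ and $\mathcal F$-state $f$, some word $w$ satisfies
$$\mathcal E_p(w)=e,\qquad \mathcal B(w)=g(f).\tag{4}$$
Initially the empty word does. Suppose that $v$ takes part in a step with letter $a$ and location $R\cup\{p\}$. Choose a word $w_0$ that reaches the tuple of $\mathcal F$-states of this step, and put $u=\partial_R\rho_pw_0$. By (3) and (4) we have $\mathcal B(w)=\mathcal B(\partial_pw_0)$, and therefore
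$$\mathcal B(wu)=\mathcal B(\partial_{R\cup\{p\}}w_0).$$
In particular, $\mathcal B_R(wu)$ consists of the $\mathcal B$-states that $v$ reads in this step. No letter of $u$ involves $p$, so $\mathcal E_p(wu)=e$. It follows that $\mathcal E_p(wua)$ is the new $\mathcal E$-state of $v$. Also
$$\mathcal B(wua)=\mathcal B(\partial_p(w_0a))=g(\mathcal F_p(w_0a)),$$
and $\mathcal F_p(w_0a)$ is the new $\mathcal F$-state of $v$. So $wua$ satisfies (4) after the step.

Finally, take $w$ as in (4) at the end of the run. Then $\mathcal B(w)=g(\mathcal F_p(w_1))=\mathcal B(\partial_pw_1)$. The word $w(\rho_pw_1)$ therefore reaches both the final $\mathcal B$-part and the final $\mathcal E$-state of $p$. These contain all address maps and the table $T_\varepsilon$, which determine the other tables by (1). So this word reaches the whole $\mathcal E$-part. □

### 4.3. The Decomposition

**Theorem 1 (Checked cascades).** *For every asynchronous automaton $\mathcal Z$ with $k$ processes there is a checked cascade $\mathcal C$ of depth $2k-1$, together with maps $\mathrm{out}_p$ from the first $k$ levels of each process $p$ to its $\mathcal Z$-states, such that $\mathrm{out}$ preserves initial states and:*

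*(i) If $(a,s)$ is admissible, then $\mathrm{out}(\delta^{\mathcal C}_a(s))=\delta^{\mathcal Z}_a(\mathrm{out}(s))$.*

*(ii) If an admissible shared run ends in a global state $s$, then $\mathrm{out}(s)$ is reachable, and $(a,s|_{\mathrm{loc}(a)})$ is admissible for every letter $a$.*

*Proof.* We use induction on $k$. For $k=1$, take $\mathcal C=\mathcal Z$ and admit every pair. Each node then follows an ordinary run.

Let $k\ge2$ and fix $p$. The automaton $\mathcal B'$ has $k-1$ processes, so it has a checked cascade $\mathcal C'$ as in the theorem. Extend $\mathcal C'$ to $\mathcal C^p$ as follows. Put the $\mathcal E$-state and the $\mathcal F$-state of $p$ on level $k$, and put each $T_\pi$ with $\pi\neq\varepsilon$ on level $k+|\pi|$. Update them as in $\mathcal E$ and $\mathcal F$, reading the old $\mathcal B'$-states from the outputs of $\mathcal C'$.

These outputs lie on levels below $k$. The new $T_\pi$ depends only on the letter, on these outputs, on the old $T_\pi$, on the state of $p$ and on tables of proper prefixes of $\pi$. So $\mathcal C^p$ is a cascade of depth $2k-1$.

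Let $\mathcal C$ be the levelwise product of the $\mathcal C^p$ over all $p\in P$. Every factor lets a process decode a $\mathcal Z$-state by Lemma 3. Let $\mathrm{out}_p$ be the state that $p$ decodes in its own factor $\mathcal C^p$, which uses only level $k$. Declare $(a,s)$ admissible if:

1. in each factor $\mathcal C^p$, the induced pair is admissible for $\mathcal C'$, unless $\mathrm{loc}(a)=\{p\}$;
2. in each factor, the induced tuples of $\mathcal E$-states and of $\mathcal F$-states are reachable;
3. each process in $\mathrm{loc}(a)$ decodes the same $\mathcal Z$-state in all factors.

By condition 1 and property (i) of $\mathcal C'$, an admissible step induces a step of $\mathcal E\times\mathcal F$ in each factor. By condition 2 and Lemma 3, the decoded states then change according to $\delta^{\mathcal Z}_a$. Together with condition 3 this proves (i). It also shows that, throughout an admissible shared run, every node decodes the same state in all factors.

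For (ii), fix $p$ and delete the nodes named $p$ and the steps with location $\{p\}$. What remains is an admissible shared run of $\mathcal C'$ that ends in a global state. By induction, the final $\mathcal B'$-state is reachable and condition 1 holds for every letter. By Lemma 4, the final states of $\mathcal E$ and $\mathcal F$ are reachable, which gives condition 2. Condition 3 was shown above. Finally, $\mathrm{out}(s)$ is the decoding of a reachable $\mathcal E$-state, so it is reachable. □

## 5. Expressiveness over Temporal Graphs

Fix $N$ and a recTGNN $\mathcal T$ whose states lie in a finite set $Q$ on all $N$-bounded temporal graphs. Both models process the components of the footprint separately, so we may assume $|V|\le N$.

Let $P$ be a finite set of names, each with an initial value in $Q$. If the nodes of an event are named, the *profile* of a node consists of its name, its colours and the multiset of its neighbours' names. The event is *equitable* if equally named nodes have equal profiles. The set of profiles of an equitable event with names in $P$ is a letter $a$, and $\mathrm{loc}(a)$ is the set of names in it. There are finitely many letters.

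Suppose that equally named nodes of such an event also have equal values $z_v(t-1)$. By induction on the rounds of the MPNN, they have equal values $z_v(t)$, and these are determined by $a$ and the old values. This defines an asynchronous automaton $\mathcal Z[P]$ with local state set $Q$. Values outside $Q$, which never arise on actual inputs, are replaced arbitrarily.

### 5.1. Simulation with Identifiers

A temporal graph *has identifiers* if its nodes carry distinct numbers from $\{1,\dots,N\}$, encoded in their colours and constant over time.

**Theorem 2 (Identifiers).** *On temporal graphs with identifiers, a Boolean GSSM with $N$ layers outputs an encoding of $z_v(t)$ for all $v$ and $t$.*

*Proof.* Use the identifiers as names and apply Theorem 1 to $\mathcal Z[P]$, with all initial values $0$. The events, listed in temporal order, form an ordinary run. Every prefix of it ends in a global state, so the run is admissible by (ii). By (i), the first $N$ levels compute $z_v(t)$. Each level is one layer by Lemma 1. □

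### 5.2. Simulation without Identifiers

Identifiers cannot be computed in general, since two nodes may be symmetric forever. We therefore use provisional names and refine them whenever a check fails. The number of refinements is bounded by finding a stage at which no class of nodes splits, an idea familiar from colour refinement and history trees [8]. Theorem 1(ii) makes this work with finite memory, even though equally named nodes may fail at unrelated times.

**Theorem 3 (GSSM $\ge$ finite-state recTGNN).** *On $N$-bounded temporal graphs, a Boolean GSSM with at most $6N^2$ layers outputs an encoding of $z_v(t)$ for all $v$ and $t$.*

*Proof.* We describe a protocol with phases $0,\dots,2N-2$, prove it correct, and then implement it.

*Names.* Each phase has a finite set of possible names, and each name specifies an initial value in $Q$. Phase 0 has one name, with value $0$. A *guess* chooses, for each phase $i$ in turn, a nonempty set $P_i$ of at most $N$ possible names. Let $\mathcal C_i$ be the checked cascade for $\mathcal Z[P_i]$. A possible name of phase $i+1$ consists of:

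- a possible name of phase $i$;
- a value in $Q$, which is its initial value;
- a local state of $\mathcal C_i$, or a dummy state;
- a profile over the possible names of phase $i$.

There are finitely many guesses. Fix one for now.

*Protocol.* All nodes enter phase 0 at time 1. On entering phase $i$, a node receives its phase-$i$ name, which it keeps. It starts in the corresponding initial state of $\mathcal C_i$, or in the dummy state if the name is not in $P_i$. Its *value* is at first that of its name and later the output of its $\mathcal C_i$-state.

An event $U$ at time $t$ is tried in phases $0,1,\dots$ until it succeeds or the phases are exhausted. It *succeeds in phase $i$* if:

- **(S1)** no node of $U$ left phase $i$ before time $t$; and
- **(S2)** all phase-$i$ names in $U$ belong to $P_i$, the event is equitable for them, equally named nodes have equal $\mathcal C_i$-states, and the resulting pair $(a,s)$ is admissible.

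In that case $U$ performs this step of $\mathcal C_i$. Otherwise, every node of $U$ that is still in phase $i$ leaves it and enters phase $i+1$. Its new name records its old name, its value, its state and its current profile. Nodes that enter phase $2N-1$ receive a name but compute nothing further.

*Every guess is sound.* We claim that if the event of $v$ at time $t$ succeeds in some phase, then the value of $v$ becomes $z_v(t)$. By (S1), no node of this event has exhausted the phases. So, by induction on $t$, each of its nodes $u$ begins time $t$ with value $z_u(t-1)$. Changing phase preserves this value. The claim follows from Theorem 1(i) and the definition of $\mathcal Z[P_i]$.

*Some guess is complete.* Fix an input. Let $V_i$ be the set of nodes that ever enter phase $i$. Choose $P_i$ to be exactly the set of their names, or arbitrarily if $V_i=\emptyset$. This is well defined because $V_i$ and its names depend only on $P_0,\dots,P_{i-1}$. Put
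$$\Phi_i=\sum_D(2|D|-1),$$
where $D$ ranges over the classes of equally named nodes in $V_i$. New names contain old names, so each class can only split or lose members. Either change strictly decreases the sum.

Suppose that $V_i\ne\emptyset$ and $\Phi_{i+1}=\Phi_i$. Then all nodes of $V_i$ leave phase $i$, and equally named nodes leave with equal states and equal profiles. The events that succeed in phase $i$ therefore form an admissible shared run on $V_i$ that *ends in a global state* $s$.

Let $t$ be the first time at which a node leaves phase $i$, and let $U$ be its event. Then (S1) holds, and all nodes of $U$ leave at time $t$. Their current states and profiles are thus the ones recorded in their new names. So their states are given by $s$, and $U$ is equitable. By Theorem 1(ii), the resulting pair is admissible. Hence $U$ succeeds, which is a contradiction.

It follows that $\Phi_i$ strictly decreases until $V_i$ is empty. Since $\Phi_0\le2N-1$, we have $V_{2N-1}=\emptyset$. So every event succeeds in some phase.

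*Implementation.* Assume that lower layers supply the phase-$i$ names of the nodes that have entered phase $i$. In each event, either all nodes have entered by the current time or none has. Condition (S1) still involves feedback between nodes, which we must remove.

Let the at most $2N-1$ levels of $\mathcal C_i$ run, one per layer, at every node that has entered phase $i$, whether or not it has left. Use an arbitrary update if the letter or the required states are not well defined. Call an event of such nodes *faulty* if these states violate (S2).

By induction on time, two facts hold. First, a node has the states prescribed by the protocol until it leaves. Second, $v$ has left by time $t$ if and only if there are nodes $u_1,\dots,u_r=v$ and times $t_1\le\dots\le t_r\le t$ such that $u_1$ lies in a faulty event at time $t_1$ and, for $j>1$, the nodes $u_{j-1}$ and $u_j$ share an event at time $t_j$. Indeed, an event satisfying (S1) is evaluated on the prescribed states, so it fails exactly if it is faulty. An event violating (S1) extends such a sequence to all its nodes.

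By removing loops we may assume that the $u_j$ are distinct, so $r\le N$. Departure is therefore detected by $N$ layers with one bit each. The first bit records whether the node has been in a faulty event. Bit $j+1$ records whether it has been in an event containing a node whose updated bit $j$ was set. One more layer stores the new name at the moment when bit $N$ switches on. Lemma 1 applies to all these layers, and a phase needs at most $3N$ of them.

Finally, run all guesses side by side in the same layers. A last layer outputs the value from any guess and any phase $i\le 2N-2$ that the node has entered and not left. Such a pair exists by completeness, and its value is correct by soundness. The depth is at most $3N(2N-1)+1\le6N^2$. □

### 5.3. Separation

The following bounds use only that a layer's new state and output at $v$ are determined by its old state at $v$ and by the labelled event of $v$. They hold for arbitrary gates.

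**Theorem 4 (Paths and stars).**

*(a) Let $N\ge2$. A GSSM that recognises $\varphi_1$ whenever the footprint is a path on $N$ nodes has at least $N$ layers. This holds even with identifiers and real-valued states.*

*(b) Suppose an $L$-layer GSSM recognises $\varphi_2$ whenever the footprint is a star with $m(L+1)$ leaves. If the tuple of hidden states of a node takes at most $2^b$ values on these inputs, then $b\ge m/L$.*

*Proof.* (a) Let $G_1$ have no edges. For $2\le t\le N$, let $G_t$ have only the edge $v_{t-1}v_t$. Compare the input in which $c$ holds only at $(v_1,1)$ with the input in which $c$ never holds. The formula $\varphi_1$ distinguishes them at $(v_N,N)$.

For $j>\ell\ge1$, layer $\ell$ gives the same outputs at $v_j$ on both inputs. For $\ell=1$, this holds because no event of $v_j$ contains the colour $c$. For $\ell>1$, it follows by induction, because events of $v_j$ contain only nodes of index at least $j-1$. So fewer than $N$ layers cannot distinguish the inputs at $v_N$.

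(b) Call the centre $o$ and the leaves $v_{i,j}$, for $1\le i\le m$ and $0\le j\le L$. Given $I\subseteq\{1,\dots,m\}$, let $G_1$ have no edges and give the colour $c$ to the $v_{i,0}$ with $i\in I$. No colour occurs later. Then follow blocks $1,\dots,L$ of $m$ graphs each. The $i$-th graph of block $j$ joins $o$ to $v_{i,j-1}$ and $v_{i,j}$. At the end, $v_{i,L}$ satisfies $\varphi_2$ if and only if $i\in I$.

If $bL<m$, then two sets $I\ne I'$ give $o$ the same hidden states at the start of every block. We claim that, for $j\ge\ell$, layer $\ell$ has the same outputs on both inputs at $v_{i,j}$ at all times, and at $o$ during block $j$.

The inputs of layer $\ell$ agree on all events concerned. For $\ell=1$, this is because they contain no colour. For $\ell>1$, it follows by induction, because they contain only leaves $v_{i,j'}$ with $j'\ge\ell-1$ and the centre during blocks $\ell,\dots,L$. The leaves start in equal states, and $o$ starts each block in equal states. This proves the claim.

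Taking $\ell=L$ shows that all $v_{i,L}$ are classified alike for $I$ and $I'$, a contradiction. □

The inputs in (b) are no longer than their number of nodes. So states with logarithmically many bits do not suffice on stars either.

## 6. The Structural Parallels

We can now say exactly when the parallel with words is complete.

**Theorem 5 (Dichotomy).** *Let $\mathcal G$ be a class of finite graphs closed under isomorphism and subgraphs. Over the temporal graphs with footprint in $\mathcal G$, the following are equivalent.*

1. *Every $\mu\mathrm{TL}_f\times\mathrm K^{\#}$ formula is equivalent to a local formula.*
2. *Every $\mu\mathrm{TL}_f\times\mathrm K^{\#}$ formula is recognised by a finite-state GSSM.*
3. *Every finite-state recTGNN is equivalent to a finite-state GSSM.*
4. *The connected graphs in $\mathcal G$ have bounded size.*

*Proof.* Theorem 3 shows that 4 implies 3. Together with Lemma 2(a) and (c), it also shows that 4 implies 1. By Lemma 2(b) and (a), each of 1 and 3 implies 2.

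Suppose that 4 fails. Connected graphs of bounded degree and bounded diameter have bounded size, so $\mathcal G$ contains all paths or all stars. By Theorem 4, no finite-state GSSM recognises $\varphi_1$ in the first case or $\varphi_2$ in the second. So 2 fails. □

**Table 1.** Layers that a finite-state GSSM with full gates needs, in the worst case, to simulate a finite-state recTGNN.

| Inputs | Necessary | Sufficient |
|---|---|---|
| Words | $1$ | $1$ [2] |
| At most $N$ nodes, with identifiers | $N$ | $N$ |
| $N$-bounded, anonymous | $N$ | $6N^2$ |
| All paths, or all stars | no finite number | – |

The gap studied in [1] thus has two sources.

1. **Gates.** This source is present over words. On bounded components it is the only one. Applying the Krohn–Rhodes theorem [13] to each layer shows that diagonal gates and input-dependent permutation gates already suffice, although the depth then depends on the simulated network.
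2. **Feedback through space.** This source has no counterpart over words, and no choice of gates removes it. It appears as soon as components are unbounded, even when their diameter is two.

## 7. Conclusion

On boundedly many anonymous nodes, finite-state recursion through message passing can be replaced by a stack of recursions at single nodes. The height of the stack depends only on the number of nodes. Among subgraph-closed classes, bounded components are also necessary for such a replacement.

These results concern expressive power. Each layer uses $O(N)$ rounds of message passing, and the repeated use of Zielonka's theorem gives no elementary bound on the width. It remains open whether the width can be made small, and whether $O(N)$ layers suffice without identifiers.

## Declaration on Generative AI

This paper was written by a generative AI system.
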